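# Average Linkage on Graph Metrics in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Average linkage is a standard method for hierarchical clustering. On the shortest path metric of a sparse graph, such as a road network, computing it exactly needs nearly quadratic time under the Strong Exponential Time Hypothesis (SETH), even if the graph is planar.

We show that any fixed relative error removes this obstacle: $(1+\epsilon)$-approximate average linkage can be computed in near-linear time on planar graphs, and on all graphs that exclude a fixed minor. On arbitrary sparse graphs we obtain a constant factor in near-linear time and a factor $3+\epsilon$ in subquadratic time. Under SETH, every factor below 2 needs nearly quadratic time on such graphs.

## 1 Introduction

Average linkage starts from singletons and repeatedly merges the two clusters with the smallest average pairwise distance. A $c$-approximate version may merge any pair within a factor $c$ of the smallest.

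Moseley, Vassilvitskii and Wang [18] showed that a $\gamma$-approximate nearest neighbor structure gives a $(5\gamma+4)(1+\epsilon)$-approximation in subquadratic time. Their motivating example was the shortest path metric of a road network, for which they knew no fast algorithm. They handled it by using Euclidean distance as a proxy.

This leaves the example unresolved. The guarantee grows with the worst distortion of the proxy, which a single river can make large. Even with exact nearest neighbors it is no better than 9, because each cluster is summarized by a center and a deviation. Moreover, each evaluation of the true distance is a shortest path computation.

We work directly with the graph and count all running time. If the graph excludes a minor, a sample of *constant* size describes a cluster as seen from every vertex at once. Such samples are small enough that close pairs of clusters can be found by hashing, with arbitrarily small error.

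**Related Work** Abboud, Cohen-Addad and Houdrougé [2] gave subquadratic approximations for points in $\ell_1$. Abboud, Cohen-Addad and Klein [3] proved that exact average linkage on planar graphs needs $n^{2-o(1)}$ time under SETH. We know of no earlier subquadratic $(1+\epsilon)$-approximation for planar graphs, and no near-linear constant factor approximation for general graphs. Work on agglomerative *graph* clustering [5, 10] concerns a different problem, in which edges are similarities and non-adjacent pairs contribute zero.

Several ingredients are borrowed. Geometric thresholds appear in [2, 18]. Letting large clusters absorb small ones until they grow by a factor $1+\epsilon$ follows [2, 10]. Our labelings play the role of the portals of [20] and the tree covers of [7]. Other sources are credited where they are used.

**Our Contributions** Let the graph have $n$ vertices and $m$ edges.

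- On $K_r$-minor-free graphs we compute a $(1+\epsilon)$-approximation in time $2^{(r/\epsilon)^{O(1)}}\tilde O(n)$. This is our main result (Theorem 7).
- On every graph we compute an $O(1)$-approximation in time $\tilde O(m)$ (Theorem 2), and a $(3+\epsilon)$-approximation in time $\epsilon^{-O(1)}\tilde O(mn^{2/3})$ (Theorem 8).
- Under SETH, a factor $2-\epsilon$ needs $m^{2-o(1)}$ time on general graphs, and exponential dependence on a power of $1/\epsilon$ is necessary on planar graphs (Theorem 9).

Thus, under SETH, a minor-closed class admits a near-linear time approximation scheme if and only if it is not the class of all graphs.

## 2 Preliminaries

**Graph metrics.** Let $G=(V,E)$ be a connected, simple, undirected graph with integer edge lengths in $[1,W]$ and shortest path metric $d$. We cluster a set $S\subseteq V$ of *points*, possibly all of $V$. The notation $\tilde O$ hides a fixed power of $\log(nW)$. "With high probability" means with probability $1-(nW)^{-c}$ for any desired constant $c$.

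**Average linkage.** For multisets $A,B$ of vertices, $\mathrm{avg}(A,B)$ is the mean of $d(a,b)$ over $A\times B$. This function satisfies the triangle inequality. For disjoint $B,C$, the value $\mathrm{avg}(A,B\cup C)$ is a convex combination of $\mathrm{avg}(A,B)$ and $\mathrm{avg}(A,C)$. Hence merging never decreases the smallest average between distinct clusters.

The *cost* of merging $A$ and $B$ is $\mathrm{avg}(A,B)$. A **$c$-approximation** is a sequence of $|S|-1$ merges, each costing at most $c$ times the cheapest merge available at that moment.

**Known tools.** In the first three facts, $G$ is $K_r$-minor-free and $r\ge4$.

- **(F1)** [15, 13] Given $w>0$, one can sample in time $r^{O(1)}\tilde O(m)$ a partition of $V$ into connected *pieces*. Vertices of the same piece are within distance $w$ in $G$. An edge of length $x$ joins different pieces with probability at most $\beta x/w$, where $\beta=r^{O(1)}$.
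- **(F2)** [19] Every simple minor of $G$ has a vertex of degree at most $D=O(r\sqrt{\log r})$. So $m\le Dn$, and every such minor can be oriented in linear time with out-degrees at most $D$.
- **(F3)** [8; 6, Theorem 4] The balls of $G$ have VC-dimension at most $r-1$. (Subdividing edges reduces integer lengths to the unweighted case and creates no $K_r$ minor.) Hence, by [22], with probability at least $1/2$, a sample of $(r/\eta)^{O(1)}$ independent uniform elements of $A\subseteq V$ estimates the fraction of $A$ in every ball to within $\eta$.
- **(F4)** [9] In any graph, fix a radius and a multiset of at most $n$ vertices. In time $\tilde O(m)$, with high probability, one can estimate for every vertex the number of elements within that radius, up to a factor $1.1$. One can also find, for every vertex, the first such element in a common uniformly random order.
- **(F5)** [21] In any graph, with high probability, one can find a set $Z$ of $\tilde O(n^{2/3})$ *landmarks* such that each vertex lies in $\tilde O(n^{1/3})$ of the sets $\mathrm{bunch}(v)=\{v\}\cup\{x:d(v,x)<d(v,Z)\}$. The set $Z$, the bunches, and the distances from each $v$ to its bunch take $\tilde O(mn^{1/3})$ time to compute.

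## 3 Warm-up: Using Nets to Approximate Average Linkage

It is natural to group the points around well separated centers at every scale. This can fail because two groups may both have their mass near a common boundary. We prevent that by choosing centers in order of nearby mass, in the spirit of [17]. For near-linear constructions of ordinary nets in graphs, see [12].

**Lemma 1.** *Let $X\subseteq V$ have positive integer weights $\mu$ of total at most $n$, and let $\rho>0$. In time $\tilde O(m)$, with high probability, we can partition $X$ so that:*

1. *every part contains a center within $7\rho$ of all its members;*
2. *if $y,z$ are drawn independently, in proportion to weight, from two distinct parts, then $\mathbb E\,d(y,z)\ge\rho/5$.*

*Proof.* Let $M(y)$ be the weight within $2\rho$ of $y$. Using (F4), compute a power $\tilde M(y)$ of $\sqrt2$ with $M(y)\le\tilde M(y)\le2M(y)$. Process the $O(\log n)$ classes of equal $\tilde M$ in decreasing order.

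From each class, add a maximal set of centers subject to all centers being more than $7\rho$ apart. Luby's algorithm [16] does this in $O(\log(nW))$ iterations. Each iteration discards the candidates within $7\rho$ of a center, using Dijkstra's algorithm. It then uses (F4) to select every candidate that comes first, in a random order, among the candidates within $7\rho$ of it.

When a class is finished, assign each member $y$ to the nearest center $x$ chosen so far. Then $d(x,y)\le7\rho$ and $M(y)\le2M(x)$. At the very end, reassign every $y$ within $3\rho$ of a center to that center, which is unique. Call such a $y$ *inner*.

Draw $y$ from a part $P$ with center $x$, draw $z$ from another part, and let $\pi=\Pr[d(y,z)>\rho]$. All weight within $2\rho$ of $x$ belongs to $P$, and $d(x,z)>3\rho$. Therefore $M(x)/\mu(P)\le\pi$.

Fix $z$. If some non-inner $y_0\in P$ is within $\rho$ of $z$, then the weight within $\rho$ of $z$ is at most $M(y_0)\le2M(x)$. So the probability that $d(y,z)\le\rho$ and $y$ is not inner is at most $2\pi$. The same holds with $y$ and $z$ exchanged. If both are inner, then $d(y,z)>\rho$. Hence $1-\pi\le4\pi$, and $\pi\ge1/5$. □

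Set $\rho_k=160^k$. At level $k$ we maintain that each cluster contains a center within $8\rho_k$ of all its points, and that distinct clusters have average distance at least $\rho_k/10$. Singletons satisfy this at level 0.

To reach level $k$, apply Lemma 1 with $\rho=\rho_k$ to the current centers, weighted by cluster size. Merge the clusters of each part in any order. The new radius is at most $7\rho_k+8\rho_{k-1}\le8\rho_k$. The new separation is at least $\rho_k/5-16\rho_{k-1}=\rho_k/10$.

Each of these merges costs at most $16\rho_k$, while every available merge costs at least $\rho_k/1600$. After $O(\log(nW))$ levels one cluster remains. This proves the following, with the unoptimized constant $25600$.

**Theorem 2.** *On any graph, with high probability, an $O(1)$-approximation of average linkage can be computed in time $\tilde O(m)$.*

## 4 Average Linkage in Minor-Free Graphs

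Assume $\epsilon\le10^{-3}$. We consider thresholds $\delta=(1+\epsilon)^k$ in increasing order. Two distinct clusters are **close** if their average distance is at most $\delta$. At each threshold we eliminate all close pairs using merges of cost $(1+O(\epsilon))\delta$.

**Algorithmic Structure** We begin with two lemmas that hold in every metric. Let $T=\delta/\epsilon$ and $d_T=\min(d,T)$, and let $\mathrm{avg}_T$ denote the mean of $d_T$. For arbitrary sets, rare distant points can dominate an average, and a small sample would miss them. This cannot happen for clusters built by cheap merges.

**Lemma 3.** *Suppose $A$ and $B$ were built from singletons by merges of cost at most $3\delta$, and $\mathrm{avg}_T(A,B)\le3\delta$. Then $\mathrm{avg}(A,B)\le\mathrm{avg}_T(A,B)+\epsilon\delta$.*

Merges are made in rounds. A cluster **grows** in a round if it ends the round inside a cluster at least $1+\epsilon$ times its size.

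**Lemma 4.** *Suppose that in each round, whatever the history, each pair that is close at the start has a member that grows with probability at least $q$. Then, with high probability, no close pair remains after $R=O(\log(nW)/(\epsilon q))$ rounds. Arbitrary further merges are allowed between rounds.*

Both proofs are in Section A of the Supplementary Material. It remains to design a near-linear time round in which $q$ does not depend on $n$.

**Construction of Labelings** Let $G$ be $K_r$-minor-free and put $w=\epsilon\delta/4$. A *labeling* gives each vertex $v$ a name $h(v)$ and a nonnegative multiple $\ell(v)$ of $w$, such that
$$h(u)=h(v)\implies d(u,v)\le\ell(u)+\ell(v).$$
It **captures** the pair $u,v$ if $h(u)=h(v)$ and $\ell(u)+\ell(v)\le d(u,v)+\epsilon\delta$.

**Lemma 5.** *In time $(r/\epsilon)^{O(1)}\tilde O(n)$ we can sample a labeling that captures any given pair at distance at most $T$ with probability at least $p=2^{-(r/\epsilon)^{O(1)}}$.*

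*Proof.* Sample pieces using (F1), and let $t=1+\lceil2\beta T/w\rceil$. We maintain a partition into connected *regions*, each with a *root* piece. Initially every piece is a region and is its own root.

Perform $t$ steps of random star contraction. In each step, orient the adjacency graph of the regions using (F2). Each region independently becomes a *mover* with probability $1/2$. Each mover picks a uniform out-neighbor, if it has one, and joins it if that neighbor is not a mover. The union keeps the root of the non-mover.

Let $h(v)$ be the final region of $v$. To obtain $\ell(v)$, take the distance inside that region from $v$ to the root, round it up to a multiple of $w$, and add $w$. Vertices of a root are within distance $w$ of each other, so this is a labeling. The time bound is immediate.

Fix a shortest $u$–$v$ path of length at most $T$. By Markov's inequality, it meets at most $t$ pieces with probability at least $1/2$. Suppose it does, and let $\mathcal U$ be the current set of regions meeting the path. Initially all their roots meet the path.

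If $|\mathcal U|\ge2$, there is an arc $X\to Y$ between two members of $\mathcal U$. With probability at least $2^{-t}/D$, the region $X$ is the only mover in $\mathcal U$ and it picks $Y$. Then $|\mathcal U|$ drops by one, and the roots of its members still meet the path. If $|\mathcal U|=1$, its member is not a mover, and so keeps its root, with probability $1/2$.

So, with probability at least $p=\frac12(2^{-t}/D)^t$, the path ends up in one region and meets its root at some vertex $z$. In that case $\ell(u)+\ell(v)\le d(u,z)+d(z,v)+4w=d(u,v)+\epsilon\delta$. □

Labelings also let us estimate averages. Draw $O(p^{-1}\log(nW))$ of them. Let $\tilde d(u,v)$ be the minimum of $T$ and of $\ell(u)+\ell(v)$ over those labelings with $h(u)=h(v)$. With high probability, $d_T\le\tilde d\le d_T+\epsilon\delta$ on all pairs.

Let $\mathrm{est}(X,Y)$ be the mean of $\tilde d$ on $O(\epsilon^{-4}\log(KnW))$ fresh uniform pairs from $X\times Y$, where $K$ bounds the total number of calls. By Hoeffding's inequality, with high probability every call satisfies
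$$|\mathrm{est}(X,Y)-\mathrm{avg}_T(X,Y)|\le2\epsilon\delta.\tag{1}$$
For the analysis, replace any answer violating (1) by the exact value. The modified run agrees with the real one with high probability, so we may assume (1) without conditioning.

**Construction of Samples and Buckets** In each round, a fair coin makes each cluster a *host* or a *guest*. Each cluster $A$ draws a sequence $\hat A$ of $s$ independent uniform points. Call $\hat A$ **faithful** if
$$|\mathrm{avg}_T(\hat A,v)-\mathrm{avg}_T(A,v)|\le\epsilon\delta\quad\text{for every }v\in V.$$
We have $\mathrm{avg}_T(A,v)=\int_0^T\Pr_{a\in A}[d(a,v)>x]\,dx$. So (F3) with $\eta=\epsilon^2$ gives $s=(r/\epsilon)^{O(1)}$ for which each sample is faithful with probability at least $1/2$.

Let $L$ be the set of multiples of $w$ in $[0,T+\epsilon\delta]$, so $|L|=O(\epsilon^{-2})$. A *pattern* assigns to each $(i,j)\in[s]^2$ either a blank or a pair $(x_{ij},y_{ij})\in L^2$. Its *value* is the mean of $x_{ij}+y_{ij}$ over $[s]^2$, with a blank counted as $T$.

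The round draws a uniform pattern and $s^2$ independent labelings $(h_{ij},\ell_{ij})$. If the value exceeds $(1+3\epsilon)\delta$, the round does nothing. Otherwise we assign keys, with $(i,j)$ ranging over the non-blank entries.

- A host with sample $(a_1,\dots,a_s)$ gets the key $(h_{ij}(a_i))_{ij}$, provided $\ell_{ij}(a_i)=x_{ij}$ for all these entries.
- A guest with sample $(b_1,\dots,b_s)$ gets the key $(h_{ij}(b_j))_{ij}$, provided $\ell_{ij}(b_j)=y_{ij}$ for all these entries.

Clusters with the same key form a *bucket*, and clusters without a key sit out the round. By the definition of a labeling, every host $A$ and guest $B$ in one bucket satisfy
$$\mathrm{avg}_T(\hat A,\hat B)\le(1+3\epsilon)\delta.\tag{2}$$

A constant fraction of the samples may be unfaithful, so a bucket may contain quadratically many false matches. We therefore test a match in two stages. A failed test identifies an unfaithful sample, and its cluster leaves the bucket.

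**Formal Algorithm** In Algorithm 2, $A$ and $B$ always denote clusters as they were at the start of the round.

**Algorithm 1** Main Algorithm

```
start with singleton clusters
for δ = 1, 1+ε, (1+ε)², ..., up to the first value ≥ nW do
    build the estimator est
    repeat R times
        draw roles, samples, labelings and a pattern
        if the pattern has value ≤ (1+3ε)δ then
            form the buckets and run Algorithm 2 on each
```

**Algorithm 2** Merging in a Bucket

```
while the bucket contains a host and a guest do
    A ← its largest host;  B ← any of its guests
    if |B| > |A| then remove B
    else if est(A, sample of B) > (1+6ε)δ then remove A
    else if est(A, B) > (1+11ε)δ then remove B
    else
        merge B into the cluster containing A, and remove B
        if A has absorbed at least ε|A| points then remove A
```

**Lemma 6.** *Every merge at threshold $\delta$ costs at most $(1+\epsilon)(1+14\epsilon)\delta$. Each round satisfies the hypothesis of Lemma 4 with $q=2^{-(r/\epsilon)^{O(1)}}$.*

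*Proof.* By induction, all earlier merges cost at most $3\delta$. If $B$ is merged into $A$, then (1) gives $\mathrm{avg}_T(A,B)\le(1+13\epsilon)\delta$. By Lemma 3, $\mathrm{avg}(A,B)\le\kappa:=(1+14\epsilon)\delta$.

Every guest $B'$ absorbed by $A$ earlier in the round has $\mathrm{avg}(B',B)\le2\kappa$ by the triangle inequality. These guests form less than an $\epsilon$ fraction of the cluster now containing $A$. So the merge costs at most $(1+\epsilon)\kappa$.

Next let $A,B$ be close, with $|A|\ge|B|$. Consider these events:

1. $A$ is a host, $B$ is a guest, and both samples are faithful.
2. Labeling $(i,j)$ captures $a_i,b_j$ whenever $d(a_i,b_j)\le T$.
3. The pattern equals $(\ell_{ij}(a_i),\ell_{ij}(b_j))$ at those entries and is blank elsewhere.

Exposing the randomness in this order, all three hold with probability at least
$$q=\tfrac1{16}\,p^{s^2}(1+|L|^2)^{-s^2}=2^{-(r/\epsilon)^{O(1)}}.$$
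Suppose they do. Applying faithfulness twice gives $\mathrm{avg}_T(\hat A,\hat B)\le(1+2\epsilon)\delta$. So the pattern has value at most $(1+3\epsilon)\delta$, and $A$ and $B$ share a bucket.

Neither can be removed by a failed test. For any guest $B'$ in the bucket, (2) and the faithfulness of $\hat A$ give $\mathrm{avg}_T(A,\hat B')\le(1+4\epsilon)\delta$. Thus $A$ always passes the first test. If a host $A'$ passes the first test against $B$, then $\mathrm{avg}_T(A',\hat B)\le(1+8\epsilon)\delta$. Since $\hat B$ is faithful, $\mathrm{avg}_T(A',B)\le(1+9\epsilon)\delta$, and $B$ passes the second test.

The loop cannot end while both $A$ and $B$ remain, so consider the first to be removed. If it is $A$, then $A$ has grown. If it is $B$, then the largest host at that moment had size at least $|A|\ge|B|$. So $B$ was merged into that host and has grown. □

**Theorem 7.** *On a $K_r$-minor-free graph, with high probability, a $(1+\epsilon)$-approximation of average linkage can be computed in time $2^{(r/\epsilon)^{O(1)}}\tilde O(n)$.*

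*Proof.* By Lemmas 4 and 6, no close pair survives a threshold. All distances are at least 1, so throughout threshold $\delta$ every available merge costs at least $\delta/(1+\epsilon)$. The ratio is therefore at most $(1+\epsilon)^2(1+14\epsilon)\le1+17\epsilon$. The last threshold exceeds the diameter, so one cluster remains.

There are $O(\epsilon^{-1}\log(nW))$ thresholds, each with $R$ rounds. A round writes the clusters into arrays for sampling, draws $s^2$ labelings, and sorts by key and size. Each iteration of Algorithm 2 removes a cluster, so a round makes at most $2n$ calls to $\mathrm{est}$. Each call takes $2^{(r/\epsilon)^{O(1)}}\tilde O(1)$ time. Rescaling $\epsilon$ completes the proof. □

## 5 A Factor of Three in General Graphs

Lemmas 3 and 4 also give a small constant on arbitrary graphs. Take the landmarks of (F5) and run Dijkstra's algorithm from each. Let $z(v)$ be a landmark nearest to $v$, and let $\rho(v)=d(v,Z)$. Call distinct $u,v$ *near* if $d(u,v)<\rho(u)+\rho(v)$.

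We first recall the distance oracle of [11]. For every edge $xy$ and all $u,v$ with $x\in\mathrm{bunch}(u)$ and $y\in\mathrm{bunch}(v)$, record the length of the route $u,x,y,v$ in a table. Keep the minimum for each pair $u,v$. This takes $\tilde O(mn^{2/3})$ time.

A shortest path between near vertices lies in the union of their bunches, so it contains such an edge. Hence the table has the exact distance of every near pair. Let $\tilde d(u,v)$ be the minimum of $T$, the table entry if there is one, $\rho(u)+d(z(u),v)$, and $\rho(v)+d(z(v),u)$. A pair that is not near has $\min(\rho(u),\rho(v))\le d(u,v)/2$. Therefore $d_T\le\tilde d\le2d$ on distinct vertices. By sampling, let $\mathrm{est}(A,B)$ approximate the mean of $\tilde d$ to within $\epsilon\delta$.

**Before each round**, compute $\mathrm{avg}(A,z)$ for all clusters $A$ and landmarks $z$. While some landmark has two clusters at average distance at most $3\delta/2$, merge them. Such a merge costs at most $3\delta$ and needs $O(|Z|)$ updates. Afterwards each landmark has at most one such cluster, its *owner*.

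**In the round**, two distinct clusters are *candidates* if a table entry joins them, or if one owns $z(b)$ for a point $b$ of the other. There are $\tilde O(mn^{2/3})$ candidate pairs.

Every close pair $A,B$ is a candidate. This is clear if $A\times B$ contains a near pair. Otherwise the means of $\rho$ over $A$ and over $B$ sum to at most $\delta$, so we may assume the mean over $B$ is at most $\delta/2$. Then
$$\mathbb E_{b\in B}\,\mathrm{avg}(A,z(b))\le\mathrm{avg}(A,B)+\delta/2\le3\delta/2,$$
and $A$ owns some $z(b)$.

Accept the candidates with $\mathrm{est}(A,B)\le(2+\epsilon)\delta$. All close pairs are accepted. By Lemma 3, every accepted pair has average distance at most $(2+3\epsilon)\delta$.

Choose hosts and guests by fair coins and scan the accepted pairs. Merge guest $B$ into host $A$ whenever $|B|\le|A|$, $B$ is still unabsorbed, and $A$ has absorbed fewer than $\epsilon|A|$ points. As in Lemma 6, this costs at most $(1+\epsilon)(2+3\epsilon)\delta\le3\delta$.

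If the larger member of a close pair is a host and the other is a guest, one of them grows. So Lemma 4 applies with $q=1/4$. Running through the thresholds gives ratio $3(1+\epsilon)$, and rescaling $\epsilon$ proves the following.

**Theorem 8.** *On any graph, with high probability, a $(3+\epsilon)$-approximation of average linkage can be computed in time $\epsilon^{-O(1)}\tilde O(mn^{2/3})$.*

## 6 Lower Bounds

Neither the excluded minor nor the exponential factor can be removed from Theorem 7. We assume SETH for randomized algorithms.

**Theorem 9.** *Assume SETH and fix $\eta>0$. The following hold even when $S=V$ and $W\le n^{O(1)}$.*

1. *For fixed $\epsilon\in(0,1)$, no algorithm computes a $(2-\epsilon)$-approximation on all graphs in time $O(m^{2-\eta})$.*
2. *No algorithm, given $\epsilon$ and a planar graph, computes a $(1+\epsilon)$-approximation in time $2^{o(\epsilon^{-1/3})}n^{2-\eta}$.*

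Part 1 uses the protocol of Aaronson and Wigderson [1], following the distributed PCP method of [4]. Part 2 is a quantitative form of the exact hardness result of [3], and adapts their idea of parallel routes between two poles. The proofs are in Section B of the Supplementary Material.

## 7 Conclusion

Average linkage on a graph metric can be approximated in near-linear time without a proxy: within a constant on every graph, and within $1+\epsilon$ when a minor is excluded. The results are asymptotic, and the constants in Theorems 2 and 7 are too large for direct use.

Under SETH, the threshold for subquadratic approximation on general sparse graphs lies between 2 and 3. Its value remains open, as does an analogue of Theorem 7 for complete linkage.

# Supplementary Material

## A Proofs for Section 4

*Proof of Lemma 3.* We use the stopping argument of John and Nirenberg [14]. Put $\lambda=3\delta$. Let $f$ be 1-Lipschitz, and write $f_C$ for its mean on a node $C$ of the merge tree of $A$ or $B$.

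The value $\mathrm{avg}(C,C)$ is a convex combination of merge costs and zero. Hence $\mathbb E_{x\in C}|f(x)-f_C|\le\lambda$. The means of two siblings differ by at most their merge cost, so the means of a child and its parent differ by at most $\lambda$. We claim that for every node $C$ and integer $j\ge0$,
$$\Pr_{x\in C}\big[|f(x)-f_C|>3j\lambda\big]\le2^{-j}.\tag{3}$$

The case $j=0$ is trivial. For $j\ge1$, consider the maximal descendants $C'$ of $C$ with $|f_{C'}-f_C|>2\lambda$. They are disjoint, and
$$2\lambda\sum_{C'}|C'|\le\sum_{x\in C}|f(x)-f_C|\le\lambda|C|.$$
So they cover at most half of $C$. By maximality, each has $|f_{C'}-f_C|\le3\lambda$.

A point $x$ counted in (3) lies in some $C'$, because the leaf $\{x\}$ itself deviates by more than $2\lambda$. It then satisfies $|f(x)-f_{C'}|>3(j-1)\lambda$. Induction on $j$ proves (3).

Let $\mu=\mathrm{avg}(A,B)$. Apply (3) on $B$ to $b\mapsto\mathrm{avg}(A,b)$, and on $A$ to $a\mapsto d(a,b)$ for each fixed $b$. For independent uniform $a\in A$ and $b\in B$, this gives
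$$\Pr\big[|d(a,b)-\mu|>6j\lambda\big]\le2^{1-j}.\tag{4}$$

Since $\mathrm{avg}_T(A,B)\le\lambda$ and $T>2\lambda$, Markov's inequality gives $\Pr[d(a,b)\le2\lambda]\ge1/2$. Comparing with (4) at $j=3$ shows $\mu\le20\lambda$.

Let $J=\lfloor(T/\lambda-20)/6\rfloor$. Then $T\ge\mu+6J\lambda$, and $J\ge1/(20\epsilon)$ because $\epsilon\le10^{-3}$. Therefore
$$\mu-\mathrm{avg}_T(A,B)=\mathbb E\,(d(a,b)-T)^+\le\sum_{j\ge J}6\lambda\,2^{1-j}=72\delta\,2^{-J}\le\epsilon\delta.\qquad\square$$

*Proof of Lemma 4.* Call a pair of points *alive* while their clusters are distinct and close. Suppose a close pair of clusters remains at the end. Undo the merges one at a time. Whenever a member of the pair splits, one of its halves is close to the other member, by convexity. Following these halves down to singletons gives a pair of points that was alive throughout.

Now fix a pair of points. In each round that it starts alive, the product of its two cluster sizes increases by a factor of at least $1+\epsilon$, with conditional probability at least $q$. This can happen at most $2\log_{1+\epsilon}n$ times.

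The probability that the pair stays alive for $R$ rounds is thus at most $\Pr[\mathrm{Bin}(R,q)\le2\log_{1+\epsilon}n]$. A Chernoff bound and a union bound over the at most $n^2$ pairs finish the proof. □

## B Proof of Theorem 9

The Orthogonal Vectors problem asks whether two sets $U_1,U_2$ of $N$ binary vectors contain an orthogonal pair $u\in U_1$, $v\in U_2$. Under SETH, for every $\eta'>0$ there is a constant $C$ such that this cannot be decided in time $O(N^{2-\eta'})$ in dimension $C\log N$ [23]. Take $\eta'=\eta/2$. We first allow $S\ne V$.

**Part 1.** Pad the vectors with zeros to $k\times k$ matrices, where $k=\lceil\sqrt{C\log N}\rceil$. Let $t=\lceil8k/\epsilon\rceil$. Take a prime field $\mathbb F$ with $t^2\le|\mathbb F|\le2t^2$, and distinct elements $z_{ij}\in\mathbb F$ for $i,j\in[t]$.

Let $\hat u:\mathbb F\to\mathbb F^k$ be the polynomial map of degree less than $k$ whose values at $1,\dots,k$ are the rows of $u$. Since $|\mathbb F|>k$, the vectors $u,v$ are orthogonal exactly when the polynomial $\langle\hat u,\hat v\rangle$ vanishes at $1,\dots,k$.

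For each polynomial $g$ of degree at most $2k-2$ vanishing at $1,\dots,k$, build the following graph.

- The points form disjoint cliques: $\{(u,i):i\in[t]\}$ for $u\in U_1$, and $\{(v,j):j\in[t]\}$ for $v\in U_2$.
- There is a *hub* $(i,j,x,y)$ for all $i,j\in[t]$ and $x,y\in\mathbb F^k$ with $\langle x,y\rangle=g(z_{ij})$. It is adjacent to $(u,i)$ if $\hat u(z_{ij})=x$, and to $(v,j)$ if $\hat v(z_{ij})=y$. Isolated hubs are deleted.
- All these edges have length 1. One extra vertex is joined to every point by an edge of length 2.

As $|\mathbb F|^{2k}=N^{o(1)}$, there are $N^{o(1)}$ graphs. Each has $N^{o(1)}$ hubs and $N^{1+o(1)}$ edges.

Say that $u\in U_1$ and $v\in U_2$ *match* if $\langle\hat u,\hat v\rangle=g$. Matching vectors are orthogonal, and every orthogonal pair matches for some $g$. The cliques of a matching pair have average distance exactly 2.

Consider any other two cliques, on the same side or on opposite sides. They can share a hub with indices $(i,j)$ only if $z_{ij}$ is a root of a fixed nonzero polynomial of degree at most $2k-2$. This polynomial is $\langle\hat u,\hat v\rangle-g$ for opposite sides, and a nonzero coordinate of the difference of the two maps otherwise. So at most $2k$ vertices of each clique are adjacent to a shared hub.

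A path of length at most 3 between the two cliques avoids the extra vertex and contains exactly one hub. That hub is shared, and it is adjacent to an end of the path. Hence at most a $4k/t\le\epsilon/2$ fraction of the pairs are at distance below 4. All pairs are at distance at least 2, so the average is at least $4-\epsilon$.

Now take any $c$-approximation with $c<2-\epsilon/2$. While some clique is split, a merge of cost 1 is available, and merges across cliques cost at least 2. So all cliques are assembled first. The next merge joins a matching pair if there is one. Checking this merge for each $g$ solves Orthogonal Vectors in time $N^{2-\eta+o(1)}$, a contradiction.

**Part 2.** Let $k=C\log N$ be the dimension. Replace $u\in U_1$ by $(u,\mathbf 1-u,\mathbf 0,1,0)$ and $v\in U_2$ by $(v,\mathbf 0,\mathbf 1-v,0,1)$. The new vectors have dimension $K=3k+2$ and exactly $k+1$ ones. Inner products across the two sides are unchanged, and those within a side are positive.

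Put $H=5K+2$. Join two poles by one path for each new vector $a$, and identify this path with the interval $[-4H,4H]$. Its interior vertices are points, placed at the $4K$ distinct positions
$$\pm5i\pm(1+a_i),\qquad i\in[K].$$
The graph is planar, and all positions lie in $[-H,H]$. Points on one path are within $2H$ of each other. Points at positions $x,y$ on different paths are at distance $8H-|x+y|\ge6H$.

Consider the paths of $a$ and $b$. Averaging over the signs of $x$ and $y$ turns $|x+y|$ into $\max(|x|,|y|)$. For coordinates $i\ne j$, its mean is $5\max(i,j)$. For $i=j$, its mean is
$$5i+\tfrac12\max(1+a_i,1+b_i)=5i+\tfrac12(1+a_i+b_i-a_ib_i).$$
All vectors have the same number of ones. So the two point sets have average distance $\kappa+\langle a,b\rangle/(2K^2)$, where $0<\kappa\le8H$ does not depend on $a$ and $b$.

Set $\epsilon=1/(40HK^2)=\Theta(\log^{-3}N)$. Any $(1+2\epsilon)$-approximation first assembles the points of each path. Since $2\epsilon\kappa<1/(2K^2)$, it next merges an orthogonal pair if there is one. As $2^{o(\epsilon^{-1/3})}=N^{o(1)}$, this again solves Orthogonal Vectors in time $N^{2-\eta+o(1)}$.

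**Clustering all vertices.** Both constructions have $h=N^{o(1)}$ vertices outside $S$ and diameter $\Delta=N^{o(1)}$. Multiply all lengths by an integer $Q>4$, attach $Q$ leaves to each point by unit edges, and cluster every vertex. Planarity is preserved.

A $c$-approximation with $c\le2$ first assembles each original point with its leaves, because those merges cost at most 2 and all others cost at least $Q$. From then on, the $h$ extra vertices form at most an $h/Q$ fraction of any cluster that meets $S$.

The average distance between two such clusters, divided by $Q$, is therefore within $O(h\Delta/Q)$ of the original average between their intersections with $S$. That original average is at least 1. So the induced merges on $S$ form a $c(1+O(h\Delta/Q))$-approximation in the original graph.

Take $Q$ to be a sufficiently large constant multiple of $h\Delta/\epsilon$, which is $N^{o(1)}$. The induced ratio is then below $2-\epsilon/2$ in Part 1 and below $1+2\epsilon$ in Part 2, so both arguments apply. □
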